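# One Round, One Step: A Short Proof of the Error Bound for FedDRM

Claude

*Autonomous unpublished manuscript*

## Abstract

FedDRM (Wang et al., 2026a) trains a federated model both to predict a label and to identify the client best suited to a query. Its main guarantee bounds the parameter error by a statistical term plus a gradient-drift term. We give a short, self-contained proof. Its key is that $E$ local steps of size $\eta$ obey the same distance inequality as one step of size $\eta E$, so a whole communication round can be analyzed at once. No estimate of the distance between clients, fixed point of the round map, or central limit theorem is needed. The proof gives the published bound under the published hypotheses. It also covers tuning parameters that vary with the sample size, where we show that an additional weight-decay bias cannot be omitted.

## 1 Introduction

In federated learning (FL), clients take gradient steps on their own data and a server averages the results (McMahan et al., 2017). When the clients' distributions differ, their updates pull in different directions. This is especially pronounced in FedDRM (Wang et al., 2026a), where one classification head predicts which client a sample came from, and each client therefore sees only one label. FedDRM down-weights that head, and Theorem 2.5 of that paper describes the resulting trade-off between accuracy and convergence.

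The original proof, the only one we know of, treats each local step as a perturbed global step and then invokes asymptotic normality. Three points in its Appendix E need repair:

- A cross term is dropped when the perturbed step is squared.
- A drift bound defined at the server's iterates is used at the clients' iterates without proof.
- The limit law in its Lemma E.1 ignores the bias caused by weight decay.

We avoid all three steps, starting from the following observation.

> *A client's entire local run can be bounded through its loss and gradient at the broadcast point. All clients share that point, so these bounds average directly.*

Existing analyses of local gradient descent take longer routes to bounds of this kind. One line of work follows a virtual average of the local iterates and separately controls their spread (Khaled et al., 2019). A second locates the fixed point of the round map. Contraction alone gives a radius that does not vanish with the step size (Malinovsky et al., 2020). An expansion in products of averaged Hessians gives a radius that does vanish, and is sharper than ours for small steps (Mangold et al., 2025). These results assume smoothness of every client and measure heterogeneity at the optimum. The FedDRM theorem assumes smoothness only of the global loss and measures heterogeneity at the server's iterates. The follow-up work of Wang et al. (2026b) proves a different, nonconvex stationarity guarantee.

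Our tools are classical. Lemma B.1 is the incremental subgradient inequality of Nedić & Bertsekas (2001, Lemma 2.1) with identical components. Averaging the clients' squared distances and applying Jensen's inequality also appears in Patel et al. (2026). The statistical step combines localization by convexity (Hjort & Pollard, 1993) with a Hessian comparison of the kind used by Bach (2010). We prove what we use from each; our contribution is the way they are combined.

This yields three results. *First*, we prove the error bound, with an optimization argument that reduces to one telescoping sum and one average. *Second*, we extend the bound to varying tuning parameters and identify the bias term that this requires. *Third*, we derive the FedDRM loss itself without Lagrange multipliers.

## 2 FedDRM: One Round as One Step

### 2.1 Probabilistic description of the model

We use the fixed-embedding setting of Wang et al. (2026a, Section 2.4 and Appendix E). There are $N$ independent copies of $(C,z,x,Y)$, where $C\in[m]$ is the client, $Y\in[K]$ is the label, and $m,K\ge2$. Client $i$ holds $n_i$ samples and has weight $w_i=n_i/N$. We work on the event that all $n_i\ge1$, whose probability tends to one.

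The embeddings $z$ and $x$ each include a coordinate equal to $1$, which absorbs the intercepts. They have finite second moments; smoothness with a fixed constant already forces this, through the Hessian at zero. With $\pi_l(z;v)=\exp(v_l^\top z)/\sum_{l'}\exp(v_{l'}^\top z)$, the model is

$$
\mathbb P(C=l\mid z)=\pi_l(z;\gamma^{\rm true}),\qquad \mathbb P(Y=l\mid x)=\pi_l(x;\beta^{\rm true}).
$$

The cross-entropy $-\log\pi_l(z;v)$ is convex in $v$, and its gradient has norm at most $\sqrt2\|z\|$. Its Hessian $H(z;v)$ is a variance:

$$
e^\top H(z;v)\,e=\min_{t\in\mathbb R}\sum_l\pi_l(z;v)\,(e_l^\top z-t)^2. \tag{1}
$$

The Fisher information matrices are $\mathcal I_\gamma=\mathbb E H(z;\gamma^{\rm true})$ and $\mathcal I_\beta=\mathbb E H(x;\beta^{\rm true})$. By (1), their kernels consist of the directions that almost surely shift all logits equally, and so leave the model unchanged. We choose $\zeta^{\rm true}=(\gamma^{\rm true},\beta^{\rm true})$ orthogonal to these kernels.

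Let $\sigma_\gamma$ and $\sigma_\beta$ be the smallest *positive* eigenvalues of the two matrices. The original statement uses the smallest eigenvalues, so our choice can only tighten the bound.

### 2.2 The dual loss without multipliers

The two cross-entropy terms of FedDRM come from empirical likelihood (EL). Client $l$ has density ratio $r_l(X)=\exp\{\gamma_l^\dagger+\xi_l^\top h_\tau(g_\theta(X))\}$ with respect to a reference measure, where $h_\tau\circ g_\theta$ is the embedding of the raw input $X$. The reference measure puts mass $p_{ij}\ge0$ on sample $j$ of client $i$. Writing $A$ for the log-likelihood of the labels, the profile log-EL is

$$
p\ell_N=A+\sup\Big\{\sum_{i,j}\log\{p_{ij}r_i(X_{ij})\}:\ \sum_{i,j}p_{ij}=1,\ \ \sum_{i,j}p_{ij}r_l(X_{ij})=1\ \ \forall l\Big\}.
$$

Put $\bar r=\sum_l w_lr_l$ and $Q=\sum_{i,j}\log\{w_ir_i(X_{ij})/\bar r(X_{ij})\}$. Then $-Q$ is the client-classification cross-entropy with intercepts $\gamma_l^\dagger+\log(n_l/n_1)$.

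**Theorem 2.1** (Dual form; Wang et al., 2026a, Theorem 2.2). *We have*

$$p\ell_N\le A+Q-\sum_i n_i\log n_i.$$

*With all other parameters fixed, the two sides have the same maximum over $\gamma^\dagger$. At every maximizer of $p\ell_N$, equality holds and the optimal masses are*

$$p_{ij}=N^{-1}\Big[1+\sum_l\frac{n_l}{N}\{r_l(X_{ij})-1\}\Big]^{-1},$$

*which is the EL formula with multipliers $n_l/N$.*

App. A contains the proof. This equivalence goes back to Prentice & Pyke (1979); for closely related treatments see Qin & Zhang (1997), Keziou & Leoni-Aubin (2005) and Tan (2009).

### 2.3 Optimization algorithm and its error

Let $\ell_i^{\rm client}(\gamma)$ and $\ell_i^{\rm class}(\beta)$ be the mean cross-entropies on client $i$. For $\zeta=(\gamma,\beta)$ and $\lambda\in(0,1)$, set

$$
F_i(\zeta)=(1-\lambda)\ell_i^{\rm client}(\gamma)+\lambda\,\ell_i^{\rm class}(\beta)+\frac\rho2\|\zeta\|^2,\qquad F=\sum_iw_iF_i .
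$$

Strong convexity of $F$ requires $\rho>0$. Let $\widehat\zeta$ be its minimizer.

We analyze the same recursion as the original proof. The initial point $\zeta^{(0)}$ is fixed. In round $t$, each client takes $E$ gradient steps of size $\eta$ on $F_i$ from $\zeta^{(t)}$, and $\zeta^{(t+1)}$ is the $w$-weighted average of the endpoints.

The drift $G^2_{\rm client}(\gamma)$ is the weighted variance

$$\sum_iw_i\Big\|\nabla\ell_i^{\rm client}(\gamma)-\sum_lw_l\nabla\ell_l^{\rm client}(\gamma)\Big\|^2,$$

and $G^2_{\rm class}(\beta)$ is defined likewise. Bars denote their maxima over the server's iterates $t=0,\dots,T-1$. Put

$$
\bar G^2=(1-\lambda)^2\bar G^2_{\rm client}+\lambda^2\bar G^2_{\rm class},\qquad \kappa_\gamma=(1-\lambda)\sigma_\gamma+\rho,\qquad \kappa_\beta=\lambda\sigma_\beta+\rho .
$$

The statistical, drift and weight-decay terms are

$$
S=\frac{\kappa_\gamma^{-1}+\kappa_\beta^{-1}}{N},\qquad D=\frac{\eta^2E^2\bar G^2}{1-(1-\eta\mu)^E},\qquad R=\frac{\rho^2}{\kappa_\gamma^2}+\frac{\rho^2}{\kappa_\beta^2}.
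$$

**Theorem 2.2** (Total error). *Let $F$ be $\mu$-strongly convex and $L$-smooth, with $\eta LE\le1/4$. Let $N\to\infty$, with any $T=T_N\ge1$.*

*(a) (Wang et al., 2026a, Theorem 2.5.) For fixed $\lambda,\rho,\mu,\eta,E$, and any representative of the true parameter,*

$$\|\zeta^{(T)}-\zeta^{\rm true}\|^2=O_p(S+D).$$

*(b) If $\rho,\mu,L,\eta,E$ are allowed to vary with $N$, then*

$$\|\zeta^{(T)}-\zeta^{\rm true}\|^2=O_p\big(S+D+R+e^{-\eta E\mu T/2}\big).$$

*Here $\lambda$ may vary too, provided that it stays bounded away from $1$ or that every $F_i$ is $(2/\eta)$-smooth. In the latter case, for every dataset,*

$$\|\zeta^{(T)}-\widehat\zeta\|^2\le e^{-\eta E\mu T/2}\|\zeta^{(0)}-\widehat\zeta\|^2+2D. \tag{2}$$

App. B contains the proof.

**Remark 2.3 (The role of $\lambda$).** Inequality (2) gives the dependence on $\lambda$ and on both drifts with an absolute constant. Its smoothness condition holds if every client is $L$-smooth. It also holds whenever all $w_i\ge1/(8E)$, because $w_i\nabla^2F_i\preceq\nabla^2F\preceq LI$. Part (a) does not need this condition.

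**Remark 2.4 (The role of weight decay).** For fixed tuning parameters, $D$ stays away from zero in probability and absorbs $R$. This is why the published bound holds although it has no bias term. The same bound follows from (b) when $\lambda$ is fixed, $\rho=O(N^{-1/2})$ and $\eta E\mu T\ge2\log N$. It does not hold uniformly as $\eta\to0$ with $\rho$ fixed (App. B.4), so $R$ cannot be deleted from (b).

## 3 Conclusion

The FedDRM error bound follows from treating each communication round as one long gradient step. Convexity moves every comparison to the broadcast point, where the drift is simply the variance of the clients' gradients. The statistical part needs only the law of large numbers and the variance of the score, and it makes the cost of weight decay explicit.

## A Mathematical details behind the dual loss

*Proof of Theorem 2.1.* Feasible masses satisfy $\sum_{i,j}p_{ij}\bar r(X_{ij})=1$. Since $\log t\le t-1$,

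$$
\sum_{i,j}\log\{p_{ij}r_i(X_{ij})\}-Q+\sum_in_i\log n_i=\sum_{i,j}\log\{Np_{ij}\bar r(X_{ij})\}\le0 .
$$

Equality holds exactly at $p^*_{ij}=1/\{N\bar r(X_{ij})\}$, which is the stated formula. It remains to find a maximizer of $Q$ at which $p^*$ is feasible.

The function $Q$ is unchanged by a common shift of the intercepts. It tends to $-\infty$ as their spread grows, because every client has a sample. Hence it has a maximizer, at which

$$0=\frac{\partial Q}{\partial\gamma_l^\dagger}=n_l\Big\{1-\sum_{i,j}p^*_{ij}r_l(X_{ij})\Big\}.$$

A common shift rescales $p^*$ while preserving $Q$ and every product $p^*_{ij}r_l(X_{ij})$. Choose it so that $\sum_{i,j}p^*_{ij}=1$. All constraints then hold. ∎

## B Accuracy and convergence: proof of Theorem 2.2

This appendix does not use App. A. We bound the optimization error $\|\zeta^{(T)}-\widehat\zeta\|$ and the statistical error $\|\widehat\zeta-\zeta^{\rm true}\|$ in turn. Write $\bar\eta=\eta E$.

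### B.1 Optimization error

**Lemma B.1** (Many steps as one). *Let $f$ be convex and differentiable. Suppose $v_{k+1}=v_k-\eta g_k$, where $g_k=\nabla f(v_k)$ and $\|g_k\|\le B$ for $0\le k<E$. Then, for every $u$,*

$$\|v_E-u\|^2\le\|v_0-u\|^2-2\bar\eta\{f(v_0)-f(u)\}+\bar\eta^2B^2 .$$

*Proof.* Use convexity at $v_k$, and then at $v_0$ together with $\|v_k-v_0\|\le k\eta B$:

$$\langle g_k,v_k-u\rangle\ge f(v_k)-f(u)\ge f(v_0)-f(u)-k\eta B^2 .$$

Expanding the square gives

$$\|v_{k+1}-u\|^2\le\|v_k-u\|^2-2\eta\{f(v_0)-f(u)\}+(2k+1)\eta^2B^2 .$$

Sum over $k$, using $\sum_{k<E}(2k+1)=E^2$. ∎

**Averaging.** Let $B_i$ be the largest norm of the $E$ gradients used by client $i$ in round $t$. Below we find $\Gamma$ such that, in every round,

$$\sum_iw_iB_i^2\le2\|\nabla F(\zeta^{(t)})\|^2+\Gamma^2. \tag{3}$$

Put $d_t=\|\zeta^{(t)}-\widehat\zeta\|^2$ and $\Delta_t=F(\zeta^{(t)})-F(\widehat\zeta)$. Smoothness gives $\|\nabla F(\zeta^{(t)})\|^2\le2L\Delta_t$, and strong convexity gives $\Delta_t\ge\mu d_t/2$. Apply Lemma B.1 to each $F_i$ with $u=\widehat\zeta$, and average. By Jensen's inequality and $\bar\eta L\le1/4$,

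$$d_{t+1}\le d_t-2\bar\eta\Delta_t+\bar\eta^2(4L\Delta_t+\Gamma^2)\le(1-\bar\eta\mu/2)\,d_t+\bar\eta^2\Gamma^2 .$$

Sum the geometric series and use Bernoulli's inequality $1-(1-\eta\mu)^E\le\bar\eta\mu$:

$$d_T\le e^{-\bar\eta\mu T/2}d_0+\frac{2\bar\eta^2\Gamma^2}{1-(1-\eta\mu)^E}. \tag{4}$$

**Choice of $\Gamma$ for $(2/\eta)$-smooth clients.** Successive local gradients satisfy $g_{k+1}=(I-\eta J_k)g_k$, where $J_k$ is the average of $\nabla^2F_i$ along the step. Since $0\preceq\eta J_k\preceq2I$, their norms do not increase. Thus $B_i=\|\nabla F_i(\zeta^{(t)})\|$. A second moment is the squared mean plus the variance, so

$$\sum_iw_iB_i^2\le\|\nabla F(\zeta^{(t)})\|^2+\bar G^2 .$$

Hence (3) holds with $\Gamma=\bar G$, and (4) becomes (2).

**Choice of $\Gamma$ in general.** Write $g_k=\rho v_k+q_k$. The cross-entropy part $q_k$ has norm at most

$$M=\sqrt2\,\max_i\frac1{n_i}\sum_j(\|z_{ij}\|+\|x_{ij}\|)=O_p(1).$$

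Since $\eta\rho\le\eta L\le1$, the update $\rho v_{k+1}=(1-\eta\rho)\rho v_k+\eta\rho(-q_k)$ is a convex combination. Therefore

$$\|\rho v_k\|\le\max\{\|\rho v_0\|,M\}\le\|\nabla F(v_0)\|+M. \tag{5}$$

So $B_i\le\|\nabla F(\zeta^{(t)})\|+2M$, and (3) holds with $\Gamma^2=8M^2$.

To compare $M$ with $\bar G$, differentiate $\ell_i^{\rm client}$ at $\gamma^{(0)}$ in the $m$-th intercept. The result is

$$\phi_i=\frac1{n_i}\sum_j\pi_m(z_{ij};\gamma^{(0)})-\mathbf 1\{i=m\}.$$

Here $\phi_m\le0$, while $\phi_1$, $w_1$ and $w_m$ converge in probability to positive constants. Consequently

$$\bar G^2_{\rm client}\ge\sum_{i<l}w_iw_l(\phi_i-\phi_l)^2\ge w_1w_m\phi_1^2,\qquad\text{so}\qquad 1/\bar G^2_{\rm client}=O_p(1). \tag{6}$$

Neither $M$ nor this lower bound involves the tuning parameters. If $\lambda$ stays away from $1$, then $\Gamma^2=O_p(\bar G^2)$, and the last term of (4) is $O_p(D)$.

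### B.2 Statistical error

The objective separates over the two heads, so consider one of them. Let $a\in\{1-\lambda,\lambda\}$ be its weight, $z$ its feature, $f$ its pooled mean cross-entropy, and $u$ its true parameter. Let $\mathcal I$, $\sigma$ and $\kappa=a\sigma+\rho$ be as in Section 2, and let $\widehat u$ minimize $af+\frac\rho2\|\cdot\|^2$.

**Lemma B.2.** *Uniformly in $a\in(0,1)$ and $\rho>0$, we have $\|\widehat u\|=O_p(1)$ and*

$$\|\widehat u-u\|^2=O_p\Big(\frac1{N\kappa}+\frac{\rho^2}{\kappa^2}\Big).$$

*Proof.* Almost surely $f$ is constant along $\ker\mathcal I$, so the penalty places $\widehat u$ in $V=(\ker\mathcal I)^\perp$. This subspace also contains $u$. The score $s=\nabla f(u)$ is an average of independent centered vectors, with $\mathbb E\|s\|^2\le2\,\mathbb E\|z\|^2/N$.

Let $b=\|u\|+1$. On the ball $\|v-u\|\le b$, each logit moves by at most $b\|z\|$, so $\pi_l(z;v)\ge e^{-2b\|z\|}\pi_l(z;u)$. By (1),

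$$H(z;v)\succeq e^{-2b\|z\|}H(z;u).$$

The right side does not depend on $v$, and its expectation is positive definite on $V$. By the law of large numbers, there is a constant $c\in(0,\sigma]$ such that, with probability tending to one, $\nabla^2f\succeq cI$ on $V$ throughout the ball and $\|s\|<c$. This event involves neither $a$ nor $\rho$, and we work on it.

Write $\widehat u=u+\delta e$, with $\delta\ge0$ and $e\in V$ a unit vector. Integrating the Hessian from $u$ to $\widehat u$ gives

$$0=\langle a\nabla f(\widehat u)+\rho\widehat u,\,e\rangle\ge(ac+\rho)\min\{\delta,b\}-a\|s\|-\rho\|u\| .$$

Since $a\|s\|+\rho\|u\|<(ac+\rho)b$, this forces $\delta<b$. Hence

$$\delta\le\frac{a\|s\|+\rho\|u\|}{ac+\rho}\le\frac\sigma c\cdot\frac{a\|s\|+\rho\|u\|}{\kappa}.$$

Square this, and use $\|s\|^2=O_p(1/N)$ and $a^2\le a\le\kappa/\sigma$. ∎

### B.3 Total error

Lemma B.2 gives $\|\widehat\zeta-\zeta^{\rm true}\|^2=O_p(S+R)$ and $d_0=O_p(1)$. By App. B.1, $d_T=O_p(D+e^{-\bar\eta\mu T/2})$. The triangle inequality proves (b).

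For fixed tuning parameters, (6) gives $1/D=O_p(1)$. The term $R$, the exponential term and any change of representative of $\zeta^{\rm true}$ are bounded, and hence are $O_p(D)$. This proves (a). ∎

Part (a) alone needs even less. The first inequality of (5) survives averaging, so $\|\zeta^{(T)}\|\le\max\{\|\zeta^{(0)}\|,M/\rho\}=O_p(1)$, and (6) finishes the proof. The two lemmas are what establish the dependence on the tuning parameters.

The sampling model entered only through the law of large numbers and $\mathbb E\|s\|^2=O(1/N)$. Both remain valid for prescribed sample sizes with $n_i/N=\mathbb P(C=i)+O(N^{-1/2})$, when client $i$ samples independently from the conditional law given $C=i$. The theorem therefore covers that design as well.

### B.4 The weight-decay term cannot be omitted

Take bounded features and $\zeta^{\rm true}\ne0$. Fix $\lambda,\rho,E,L$ and $\mu=\rho$, and let $\eta\to0$ and $\eta T\to\infty$ as $N\to\infty$. Since $\bar G\le M$, we have $S+D\to0$ in probability, and (4) gives $\zeta^{(T)}-\widehat\zeta\to0$ in probability. However, both scores tend to zero, so

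$$L\|\widehat\zeta-\zeta^{\rm true}\|\ge\|\nabla F(\zeta^{\rm true})\|\xrightarrow{p}\rho\|\zeta^{\rm true}\|>0 .$$

Along this sequence, $\|\zeta^{(T)}-\zeta^{\rm true}\|^2$ stays away from zero, while every term in (b) other than $R$ vanishes. ∎
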